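# On the training of linear membership functions for decision trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regions of a linear tree classifier can be approximated, but in general not represented, by linear membership functions. In this report we determine what happens when such functions are trained. For every noise-free classification problem on a bounded convex domain, the order of convergence is decided by one number $s$. For a tree in general position, $s$ is the length of the longest chain of decision boundaries in which each ends on the previous one.

Under gradient descent the cross-entropy is asymptotic to $Ct^{-1/(2^{s+1}-1)}$. We identify the constant $C$, which does not depend on the initialisation. For $s\ge2$ the probability of misclassification has the order of the square of the cross-entropy. Training with the exponential loss instead reduces that loss only as the reciprocal of the $(s-1)$-fold iterated logarithm of $t$. For decision lists we give explicit expressions for the weights that training selects.

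*Keywords and phrases:* linear tree classifiers, membership functions, initialisation of feedforward networks, gradient descent, recursively regular subdivisions.

## 1 Introduction

A linear tree classifier (LTC) uses linear tests $d_k$ to cut the input space into convex regions, one for each leaf. Park [Par94] proposed to initialise the first layer of a neural net with one membership function per leaf $i$:

$$m_i=\sum_{k\in P_i}\pm c_kd_k. \tag{1}$$

Here $P_i$ is the path to the leaf, and the signs make all terms positive on its region. Ideally, $m_i$ is the largest function exactly on that region. Bioch, Carsouw and Potharst [BCP95] showed that no linear functions achieve this once a decision boundary ends on another one. They also showed that constants $c_k$ in geometric progression give arbitrarily good approximations, which are then to be improved by training.

Training thus pursues a solution that does not exist. In this report we ask which constants it selects, and how fast it makes progress. We train the layer of membership functions on the expected value of a convex loss. We answer the second question for every deterministic labelling of the domain, whether or not it comes from a tree.

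Several authors discuss related questions. On a finite separable sample the logistic loss decays as $1/t$ [SHN18]. For data that fill the space, Liu et al. [LLP26] and Kühn, Thelge and Rosenow [KTR26] derive a $t^{-1/3}$ law in models with a linear teacher, using an alignment or symmetry ansatz. We find that this law holds precisely when exact membership functions exist, and that the only other exponents are $1/7,1/15,1/31,\dots$. Diakonikolas, Iakovidis and Ma [DIM26] show that approximating one particular decision list forces geometrically growing weights, and they deduce a lower bound for the multiclass perceptron. Lemma 2(a) extends their growth argument to all convex partitions.

The hierarchy that we use is a version of the regularity tree of Jaume and Rote [JR16]. Repeated squaring along such a hierarchy is familiar from error bounds in semidefinite programming [Stu00]. To our knowledge, it has not been observed before that this tree determines the speed of training.

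In section 2 we fix the setting, and in section 3 we introduce and compute the number $s$. In section 4 we determine how large the weights must be, and in section 5 how long training takes. In section 6 we derive the leading constants and the misclassification rate for the cross-entropy.

## 2 Membership functions, losses and training

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded, open and convex. Let $\mu$ be a probability measure on $\Omega$ with a positive Lipschitz density $f$. A *classification problem* is a partition of $\Omega$ into $K\ge2$ classes $R_1,\dots,R_K$ of positive measure, where null sets are ignored. For an LTC the classes are the regions of the leaves.

Linear functions may have a constant term. For a tuple $m=(m_1,\dots,m_K)$ of linear functions, $\|m\|$ is the Euclidean norm of all its coefficients. A point $x\in R_i$ is *misclassified* if $m_j(x)\ge m_i(x)$ for some $j\neq i$. The probability of this event is $\operatorname{err}(m)$.

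Let $\varphi\ge0$ be convex and non-decreasing, with $\varphi(0)>0$ and $\Phi(b)=\int_{-\infty}^b\varphi<\infty$. We consider losses $L(m)=\sum_i\int_{R_i}\ell_i(m(x))\,d\mu$, where each $\ell_i$ is convex and

$$\max_{j\ne i}\varphi(\xi_j-\xi_i)\le \ell_i(\xi)\le\sum_{j\ne i}\varphi(\xi_j-\xi_i). \tag{2}$$

In particular $L\ge\varphi(0)\operatorname{err}$. The *cross-entropy* $\ell_i(\xi)=\log\sum_je^{\xi_j-\xi_i}$ satisfies (2) with $\varphi(z)=\log(1+e^z)$. The *hinge*, *squared hinge* and *exponential* losses are given by the sum in (2), with $\varphi(z)=(1+z)_+$, $(1+z)_+^2$ and $e^z$.

By *training* we mean the (sub)gradient flow $m(t)$ of $L$ from an arbitrary $m(0)$. For the cross-entropy we also allow gradient descent with a fixed step $\eta\le1/(1+\int|x|^2d\mu)$, where $t$ is $\eta$ times the number of steps. We use two standard facts [Bre73, Bec17]. For $t<t'$ and every $u$,

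$$\|m(t')-u\|^2+2(t'-t)\big(L(m(t'))-L(u)\big)\le\|m(t)-u\|^2. \tag{3}$$

For the cross-entropy the norm of the gradient does not increase during training, and hence

$$(t'-t)\,\|\nabla L(m(t'))\|^2\le 2L(m(t)). \tag{4}$$

The letters $c,C$ without index denote positive constants that depend on the problem and the loss, and may change from line to line. We write $g\asymp h$ for $ch\le g\le Ch$, and $g\sim h$ for $g/h\to1$.

## 3 The essential depth of a classification problem

In a *linear machine tree* [UB91] each node has distinct linear functions, one for each child, and sends $x$ to the child whose function is largest. An LTC is the case of two children per node.

**Definition** The *essential depth* $s$ of a problem is the least depth of a linear machine tree whose leaves are the classes. If there is no such tree, then $s=\infty$.

Thus $s=1$ means that exact linear membership functions exist.

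In the rest of this section the classes are open and convex. Each class is then the intersection of $\Omega$ with the half-spaces that separate it from the others. If $\Omega\cap\overline R_i\cap\overline R_j$ has dimension $n-1$, we call its relative interior $F_e$, $e=\{i,j\}$, a *face*. The set $R_i\cup F_e\cup R_j$ is open. The points of $\Omega$ outside all classes and faces lie in finitely many flats of dimension $n-2$.

Order each pair $e=\{i,j\}$, and let $d_e$ be the signed distance to the hyperplane of $F_e$, positive on $R_i$. We decompose

$$m_i-m_j=a_ed_e+v_e,$$

where $a_e=a_e(m)$ is a number and the linear function $v_e=v_e(m)$ is constant in the normal direction $\nu_e=\nabla d_e$. We call $a_e$ the *slope* and $v_e$ the *defect* at $e$. Let $\omega$ be surface measure weighted by $f$. Norms and inner products of defects are taken in $L^2(F_e,\omega)$. By equivalence of norms, $|v_e|\le C\|v_e\|$ on $\Omega$.

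**Lemma 1** *Let $x\in R_i$ and $j\ne i$. For almost every $y\in R_j$ the segment from $x$ to $y$ crosses between $1$ and $K-1$ faces. These faces have $d_e(x)\neq0$, and summing over them gives*

$$m_i(x)-m_j(x)=\sum_e\big(a_e|d_e(x)|\pm v_e(x)\big). \tag{5}$$

*Moreover, $R_j$ consists of the points of $\Omega$ that lie strictly on its side of all its faces.*

**Proof** Almost every such segment changes class only by crossing a face transversally. By convexity it enters no class twice. At each crossing, $x$ lies strictly on the side of the class being left. Adding the differences of consecutive membership functions gives (5).

The last face crossed separates $x$ from $R_j$. So the open convex set described in the last assertion contains $R_j$ and meets no other class. It therefore equals $R_j$. □

Let $E_0$ be the set of all faces, and define recursively

$$\mathcal C_k=\{z:\ v_e(z)=0,\ a_e(z)\ge0\ \text{ for all } e\in E_k\},$$
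$$E_{k+1}=\{e\in E_k:\ a_e(z)=0\ \text{ for all } z\in\mathcal C_k\}.$$

We call $z\in\mathcal C_k$ *strict* if $a_e(z)>0$ for all $e\in E_k\setminus E_{k+1}$. Strict elements exist, because $\mathcal C_k$ is closed under addition. For a given $m$ put $A_k=\max_{e\in E_k}a_e$ and $V_k=\max_{e\in E_k}\|v_e\|$, where an empty maximum is $0$.

**Lemma 2** *(a) If all slopes of $m$ are non-negative, then $A_{k+1}\le CV_k$.*

*(b) The essential depth is the least $k$ with $E_k=\emptyset$, and is infinite if there is no such $k$.*

**Proof** (a) For $e\in E_{k+1}$ the functional $-a_e$ vanishes on $\mathcal C_k$. By Farkas' lemma it is a non-negative combination of the slopes on $E_k$ plus a linear function of the defects on $E_k$. Dropping the slope terms gives the bound.

(b) Given a tree, let $T_k$ be the set of faces whose two classes lie in a common node of depth $k$. Let $z_i$ be the function that the depth-$k$ node above class $i$ uses for the child containing $i$. Put $z_i=0$ if the leaf $i$ has depth at most $k$. On $T_k$ all defects of $z$ vanish. Its slopes are zero on $T_{k+1}$ and positive on $T_k\setminus T_{k+1}$. Hence $E_k\subseteq T_k$ implies $z\in\mathcal C_k$ and $E_{k+1}\subseteq T_{k+1}$. By induction, a tree of depth $h$ gives $E_h=\emptyset$.

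Conversely, we construct level by level a tree with $T_k=E_k$. Let $N$ be a node of depth $k$. Its region is open and convex, and is a union of classes up to a null set. Take a strict $z\in\mathcal C_k$. Segments in $N$ cross only faces of $E_k$, so (5) gives $z_i\ge z_j$ on $R_i$ for all classes $i,j$ in $N$. As $R_i$ is open, the inequality is strict unless $z_i=z_j$.

The distinct functions among these $z_i$ therefore split $N$ without cutting a class. The two classes at a face in $N$ stay together exactly when the face belongs to $E_{k+1}$. Once $E_k=\emptyset$, every node contains a single class, by Lemma 1. □

So $s$ can be found by linear programming, as in [JR16]. For an LTC it can usually be read off from a picture. The *wall* $W_k$ is the intersection of the hyperplane $d_k=0$ with the open region of node $k$ in $\Omega$. Walls are pairwise disjoint. We say that $W_l$ *ends on* $W_k$ if $\overline W_l\cap W_k$ has dimension $n-2$. In that case $k$ is an ancestor of $l$. A *chain* is a sequence of walls in which each ends on the previous one. The tree is in *general position* if its hyperplanes are distinct and no three contain a common flat of dimension $n-2$.

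**Theorem 1** *The essential depth of an LTC in general position is the largest number of walls in a chain.*

**Proof** Let $\lambda(l)$ be the largest number of walls in a chain whose last wall is $W_l$.

Near a point of $\overline W_l\cap W_k$ on no third hyperplane, the two walls form a T. There is one class, say 1, on one side of $W_k$, and there are two classes 2 and 3 on the other side. Suppose that the three defects of $z$ at this T vanish. Then $z_2-z_3$ is a multiple of both $d_k$ and $d_l$, so it is zero. This is the argument of [BCP95]. Hence the slope on $W_l$ is zero, and the two slopes on $W_k$ are equal.

We show by induction on $r$ that the faces on walls with $\lambda>r$ belong to $E_r$. This is clear for $r=0$. Let $\lambda(l)>r+1$ and $z\in\mathcal C_r$. The wall $W_l$ ends on a wall with $\lambda>r$, so one of its faces has slope zero. A generic segment in $W_l$ passes from face to face only at T's, where another wall ends on $W_l$. Such a wall also has $\lambda>r$. Hence all slopes of $z$ on $W_l$ are zero, which completes the induction. Thus $s\ge\max\lambda$.

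For the converse, cut $\Omega$ along the walls with $\lambda=1$, then along those with $\lambda=2$, and so on. Suppose the pieces after $r$ rounds are open and convex. A wall $W_l$ with $\lambda(l)=r+1$ lies in one piece $N$, and we claim that it equals $N\cap\{d_l=0\}$. Otherwise its relative boundary in $N$ has dimension $n-2$. This boundary is covered by walls, so $W_l$ ends on a wall that meets $N$. That wall has $\lambda>r$, a contradiction.

Round $r+1$ therefore cuts $N$ along whole hyperplanes. This is done by a single node, whose functions are the sums $\sum_l\pm d_l$ with the sign patterns of the new pieces. □

**Example** Consider the decision list with the $h$ tests $x_1<b_1$, $x_2<b_2$, $x_1<b_3$, $x_2<b_4,\dots$ on the unit square, where $0<b_1<\dots<b_h<1$. Each wall ends on the previous one, so $s=h$. All finite values of $s$ thus occur for axis-parallel trees in the plane.

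## 4 The size of the weights

In this section we determine the least norm $N(\varepsilon)$ of a tuple $m$ with $L(m)\le\varepsilon$. We first express the loss in slopes and defects.

**Lemma 3** *Let the classes be convex.*

*(a) If all slopes are positive, then $L(m)\le C\sum_e\Phi(C\|v_e\|)/a_e$.*

*(b) If $\operatorname{err}(m)$ is small enough, then all slopes are positive and $\|v_e\|\le C\operatorname{err}(m)\,a_e$.*

*(c) If $L(m)$ is small enough, then all slopes are positive and $\Phi(c\|v_e\|)\le CL(m)\,a_e$.*

**Proof** (a) Put $g_e=C\|v_e\|-a_e|d_e|$. A sum of $r$ numbers is at most $r$ times the largest of them. By (2) and (5), the loss at $x$ is therefore at most $K\sum_{r<K}\sum_e\varphi(rg_e(x))$. Now integrate each term, first in the direction $\nu_e$.

(b), (c) Fix a closed disc $\Delta\subset F_e$ and $\tau_0>0$ such that the points $p+\tau\nu_e$ with $p\in\Delta$ and $|\tau|\le\tau_0$ lie in $R_i\cup F_e\cup R_j$. On this cylinder $f\ge c$. On a part of $\Delta$ of area at least $c$ we have $|v_e|\ge b$, where $b=c\|v_e\|$.

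From such a point $p$, move a distance $\tau$ into the class that $v_e(p)$ disfavours. There the wrong function exceeds the right one by at least $b-a_e\tau$. Hence

$$\operatorname{err}(m)\ge c\,\big|\{\tau\in(0,\tau_0):a_e\tau\le b\}\big|,\qquad L(m)\ge c\int_0^{\tau_0}\varphi(b-a_e\tau)\,d\tau .$$

The first inequality gives (b). For (c), choose $b_0>0$ with $\varphi(-b_0)>0$. If $a_e\tau_0\le b+b_0$, then $L(m)\ge c$, which is excluded. So $a_e>0$ and $L(m)\ge (c/a_e)\int_{-b_0}^b\varphi\ge c\,\Phi(b)/a_e$. □

We first show by a small example that geometric constants do not suffice.

**Example** Take the list with tests $x_1>0$, $x_2>0$, $x_3>0$ on $(-1,1)^3$, the functions (1), and the cross-entropy. The face $\{1,2\}$ has slope $2c_1$ and defect $-c_2x_2$. The face $\{3,4\}$ has slope $2c_3$. Lemma 3(c) gives

$$L\ge c\min(1,\ c_2^2/c_1+1/c_3).$$

In a geometric progression $c_2^2/c_1=c_3$. So the loss stays above a positive constant for every ratio and every common factor, although the error can be made arbitrarily small.

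For $\gamma>0$ define $B_0(\gamma)=0$ and $B_{k+1}(\gamma)=\gamma\,\Phi(\gamma B_k(\gamma))/\varepsilon$.

**Theorem 2** *Consider any classification problem. If $s=\infty$, then the error and the loss are bounded away from zero. If $s<\infty$, then for small $\varepsilon$*

$$B_s(c)\le N(\varepsilon)\le B_s(C).$$

**Proof** Suppose that $\operatorname{err}(m)\to0$ along a sequence. Then eventually $m_i\ne m_j$ for $i\neq j$. Along a subsequence the normalised differences converge to non-zero linear functions $u_{ij}=-u_{ji}$, and $u_{ij}\ge0$ almost everywhere on $R_i$. The convex sets $\Omega\cap\bigcap_{j\neq i}\{u_{ij}>0\}$ are disjoint and contain the classes, so they are the classes. Lemmas 2(a) and 3(b) now give $A_{k+1}\le C\operatorname{err}(m)A_k<A_k$ whenever $E_k\neq\emptyset$. Hence the sets $E_k$ decrease strictly until they are empty, and $s<\infty$. This proves the first assertion.

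Let $s<\infty$ and let $L(m)$ be small. Lemmas 2(a) and 3(c) give

$$A_k\ge c\,\Phi(cA_{k+1})/L(m),\qquad 0\le k<s. \tag{6}$$

Since $A_s=0$ and $\|m\|\ge cA_0$, the lower bound follows.

For the upper bound fix strict elements $z^k\in\mathcal C_k$, and put

$$u=\sum_{k<s}c_kz^k \tag{7}$$

with $c_k=B_{s-k}(\gamma)$. As $\Phi(b)\ge\varphi(0)b$, we have $c_{k+1}/c_k\to0$ when $\varepsilon\to0$. Let $e\in E_k\setminus E_{k+1}$. The terms of (7) with index below $k$ have neither slope nor defect at $e$. The term $z^k$ has positive slope and no defect. Hence $a_e(u)\ge c\,c_k$ and $\|v_e(u)\|\le Cc_{k+1}$ for small $\varepsilon$, with constants independent of $\gamma$. For large $\gamma$, Lemma 3(a) gives $L(u)\le C\varepsilon/\gamma\le\varepsilon$. Finally $\|u\|\le Cc_0$. □

Solving the recursion gives the following, where $\log^{(r)}$ is the $r$-fold iterated logarithm.

**Corollary 1** *Let $s<\infty$. If $\Phi(b)\asymp1+b^q$ for $b\ge0$, then $N(\varepsilon)\asymp\varepsilon^{-D_s}$, where $D_s=1+q+\dots+q^{s-1}$. For the exponential loss, $\log^{(s-1)}N(\varepsilon)\asymp1/\varepsilon$.*

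**Remark.** The construction (7) also works with the sets $T_k$ and the tuples $z$ that the proof of Lemma 2 obtains from a given tree. For an LTC of depth $h$, the functions (1) therefore have cross-entropy $O(\varepsilon)$ if every node of depth $k$ gets the constant $\varepsilon^{-(2^{h-k}-1)}$. When $s=h$, no initialisation achieves this with weights of smaller order.

## 5 The speed of training

**Theorem 3** *Let $s<\infty$. From every initialisation, the loss for large $t$ has the following order.*

| loss | order of $L(m(t))$ |
|---|---|
| cross-entropy, hinge | $t^{-1/(2^{s+1}-1)}$ |
| squared hinge | $t^{-1/3^s}$ |
| exponential, $s\ge2$ | $1/\log^{(s-1)}t$ |

*More generally, let $\Phi(b)\asymp1+b^q$ for $b\ge 0$, and put $\varepsilon=t^{-1/(2D_s+1)}$. Then*

$$L(m(t))\asymp\varepsilon,\qquad\|m(t)\|\asymp\varepsilon^{-D_s},\qquad A_k\asymp\varepsilon^{-D_{s-k}}\quad(0\le k<s).$$

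**Proof** Take $u$ with $L(u)\le\varepsilon$ and $\|u\|\le C\varepsilon^{-D_s}$. Apply (3) between the times $0$ and $t$, and note that $t\varepsilon=\varepsilon^{-2D_s}$. This gives $L(m(t))\le C\varepsilon$ and $\|m(t)\|\le C\varepsilon^{-D_s}$. By Corollary 1, each of these bounds implies the reverse of the other.

Inequality (6) now reads $1+A_{k+1}^q\le C\varepsilon A_k$. Starting from $A_s=0$ it gives the lower bounds on the $A_k$. Starting from $A_0\le C\|m(t)\|$ it gives the upper bounds. The first two rows of the table are the cases $q=2$ and $q=3$.

For the exponential loss take $\varepsilon=C/\log^{(s-1)}t$, with $C$ so large that $N(\varepsilon)\le t^{1/4}$. Then (3) gives $L(m(t))\le\varepsilon+O(t^{-1/2})$ and $\|m(t)\|\le t$. The second bound and Corollary 1 give $L(m(t))\ge c/\log^{(s-1)}t$. □

**Remark.** For the cross-entropy, Theorems 2 and 3 also hold for standard Gaussian inputs on $\mathbb R^n$. Boundedness of $\Omega$ was needed only in Lemma 3(a). There one uses instead $|v_e(x)|\le C\|v_e\|(1+|p|)$ and $f(x)\le Ce^{-|p|^2/2}$, where $p$ is the projection of $x$ on the hyperplane of $e$.

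## 6 Explicit constants for the cross-entropy

In this section $L$ is the cross-entropy, $\Omega$ is bounded and $s<\infty$. We first study the winner-take-all classifier.

Let $i(x)$ be the class of $x$, and let $j(x)$ be an index for which $m_j(x)$ is largest. For $m$ with positive slopes put

$$\theta=\max_e\frac{\|v_e\|}{a_e},\qquad S=\sum_e\frac{\|v_e\|^2}{2a_e},\qquad I(m,z)=\int\big(z_{j(x)}(x)-z_{i(x)}(x)\big)\,d\mu .$$

**Lemma 4** *If all slopes of $m$ are positive and $\|z\|\le1$, then*

$$\operatorname{err}(m)=O(\theta),\qquad I(m,m)=S+O(\theta S),\qquad I(m,z)=\sum_e\frac{\langle v_e(m),v_e(z)\rangle}{a_e(m)}+O(\theta^2).$$

**Proof** By (5), the integrand of $I(m,m)$ lies between $0$ and

$$\sum_e\big(C\|v_e\|-a_e|d_e|\big)_+ . \tag{8}$$

So $I(m,m)\le CS$, and all three claims hold when $\theta$ exceeds a fixed positive constant. They also follow from (5) when $\theta=0$. Let therefore $\theta>0$ be small.

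If $m_j$ is largest at $x\in\Omega$, then $x$ lies at most $C\theta$ beyond each face of $R_j$. By Lemma 1, moving $x$ a fraction $O(\theta)$ of the way to a fixed point of $R_j$ brings it into $R_j$. Hence there is $r=C\theta$ such that $m_j$ can be largest only at distance less than $r$ from $R_j$. We also take $r>|v_e|/a_e$ on every face.

Let $Z$ be the union of the relative boundaries $\partial F_e$. Let $U$ be its neighbourhood of radius $Mr$, where $M$ is a large constant. Each $\partial F_e$ is the boundary of a bounded convex set of dimension $n-1$, so $Z$ is covered by $O(\theta^{2-n})$ balls of radius $\theta$. Thus $U$ has volume $O(\theta^2)$, and its projection on any hyperplane has area $O(\theta)$.

For $e=\{i,j\}$, the set $R_i\cup F_e\cup R_j$ contains a fixed double pyramid with base $F_e$. So it contains the ball of radius $c\operatorname{dist}(p,\partial F_e)$ around each $p\in F_e$. Let $x\notin U$ be within distance $r$ of $F_e$. For large $M$, the ball of radius $2r$ around $x$ then lies in $R_i\cup F_e\cup R_j$. Consequently $x$ projects into $F_e$, no other face is within distance $r$ of $x$, and only $m_i$ or $m_j$ can be largest at $x$.

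Every misclassified point is at distance less than $r$ from another class, and hence from a face. It follows that outside $U$, up to a null set, the misclassified points form the disjoint union of the slivers

$$\Sigma_e=\{p+\tau\nu_e:\ p\in F_e,\ \tau\text{ between }0\text{ and }-v_e(p)/a_e\}.$$

This gives the first claim.

On $\Sigma_e\setminus U$ the integrand of $I(m,m)$ is $|a_e\tau+v_e(p)|$, and that of $I(m,z)$ is $\operatorname{sign}(v_e(p))\,v_e(z)(p)+O(\theta)$. The density is $f(p)+O(\theta)$. Integrating these expressions over the whole slivers gives the stated main terms, within the stated errors.

It remains to account for $U$, both in the true integrals and in the integrals over the slivers. For $I(m,z)$ it contributes $O(\theta^2)$, by its volume. For $I(m,m)$ it contributes $O(\theta S)$, by (8) and the area of its projections. □

For $m$ with positive slopes define

$$Q(m)=\sum_e\frac{\|v_e\|^2+\pi^2\omega(F_e)/3}{2a_e}.$$

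By Lemma 3(c), $Q=O(L)$ when $L$ is small. An expansion of the following kind is derived in [KTR26] for a symmetric Gaussian model with bounded defects. We need it for unbounded defects and for slopes of different orders.

**Lemma 5** *If all slopes of $m$ are positive and $\|z\|\le1$, then*

$$L(m)=Q+O(Q^2),\qquad\langle\nabla L(m),z\rangle=\sum_e\frac{\langle v_e(m),v_e(z)\rangle}{a_e(m)}+O(Q^2).$$

**Proof** Let $G=(G_1,\dots,G_K)$ be independent standard Gumbel variables. It is classical [McF74] that $\xi_j+G_j$ is largest with probability $e^{\xi_j}/\sum_le^{\xi_l}$. The expected maximum is $\log\sum_le^{\xi_l}+\mathbb EG_1$. Hence

$$L(m)=\mathbb E\,I(m+G,m+G),\qquad\langle\nabla L(m),z\rangle=\mathbb E\,I(m+G,z).$$

Adding $G$ leaves the slopes unchanged and adds $G_i-G_j$ to the defect at $\{i,j\}$. This variable has mean $0$ and variance $\pi^2/3$. For $m+G$, both $\theta$ and $S$ are at most $C(1+|G|)^2Q(m)$. Now take expectations in Lemma 4. □

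Call $z=(z^0,\dots,z^{s-1})$ *admissible* if $z^k\in\mathcal C_k$ for all $k$ and $\|z^0\|=1$. Put

$$J(z)=\sum_{k=0}^{s-2}\ \sum_{e\in E_k\setminus E_{k+1}}\frac{\|v_e(z^{k+1})\|^2}{2a_e(z^k)}+\sum_{e\in E_{s-1}}\frac{\pi^2\omega(F_e)}{6\,a_e(z^{s-1})},$$

where $0/0=0$ and $b/0=\infty$ for $b>0$. Let $\kappa$ be the infimum of $J$ over admissible $z$, and let $\alpha=1/(2^s-1)$. With a large number $w$ we associate $\varepsilon=w^{-\alpha}$ and $c_k=\varepsilon^{-(2^{s-k}-1)}$. Thus $c_0=w$, $c_s=1$ and $c_{k+1}^2/c_k=\varepsilon$.

**Lemma 6** *(a) We have $0<\kappa<\infty$. There are tuples $u_w$ and a unit vector $\hat u$ such that $u_w/w\to\hat u$ and $L(u_w)/\varepsilon\to\kappa$ as $w\to\infty$.*

*(b) Consider a sequence of tuples $m$ with $w=\|m\|\to\infty$ and $L(m)=O(\varepsilon)$. There are a subsequence and an admissible $z$ such that $\liminf L(m)/\varepsilon\ge J(z)$ and $a_e(m)/c_k\to a_e(z^k)$ for all $k<s$ and $e\in E_k$.*

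**Proof** (a) If all $z^k$ are strict, then $J(z)$ is finite. The tuple (7) with the present $c_k$ then satisfies $u/w\to z^0$ and $Q(u)/\varepsilon\to J(z)$. By Lemma 5 also $L(u)/\varepsilon\to J(z)$.

Such $z$ approach the infimum. Indeed, let $J(z)<\infty$, add $\delta$ times a strict element to each $z^k$, and normalise $z^0$ again. Terms of the form $0/0$ become $O(\delta)$, and the other terms are continuous at $\delta=0$.

Now take a minimising sequence of strict tuples for which $z^0$ converges, and move along it sufficiently slowly as $w\to\infty$. This gives $u_w$ and $\hat u$. Corollary 1 gives $\kappa>0$.

(b) We have $A_0\le Cw$, $V_k^2\le C\varepsilon A_k$ and $A_{k+1}\le CV_k$. By induction, $V_k$ and $A_{k+1}$ are $O(c_{k+1})$. Pass to a subsequence on which $m/w\to z^0$, and on which for each $k\le s-2$ the vector

$$\big((v_e(m))_{e\in E_k},\ (a_e(m))_{e\in E_{k+1}}\big)/c_{k+1}$$

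converges. This vector lies in the range of a fixed linear map, so its limit is the image of some $z^{k+1}$. Since the slopes are positive and $V_k/c_k\to0$, we have $z^k\in\mathcal C_k$ for all $k$. Comparing term by term gives $\liminf Q(m)/\varepsilon\ge J(z)$, and Lemma 5 completes the proof. □

**Theorem 4** *Let $w(t)=(\alpha(\alpha+2)\kappa t)^{1/(\alpha+2)}$. From every initialisation,*

$$m(t)/w(t)\to\hat u\qquad\text{and}\qquad L(m(t))\sim\kappa\,\big(\alpha(\alpha+2)\kappa t\big)^{-1/(2^{s+1}-1)}.$$

**Proof** Put $X(t)=m(t)/w(t)$ and $g(t)=L(m(t))\,w(t)^\alpha/\kappa$. By Theorem 3, $\|X\|\asymp1$ and $g\asymp1$. Lemma 6(b) and the convexity of $r\mapsto r^{-\alpha/2}$ give

$$g\ge\|X\|^{-\alpha}-o(1)\ge1-\tfrac\alpha2\big(\|X\|^2-1\big)-o(1). \tag{9}$$

Fix a small $\delta>0$. For large $t'$ put $t=(1-\delta)^{\alpha+2}t'$, rounded to a multiple of $\eta$ in the discrete case. Then $w(t)/w(t')\to1-\delta$. Apply (3) with $u=u_{w(t')}$ and divide by $w(t')^2$. This gives

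$$\|X(t')-\hat u\|^2+\tfrac{2\delta}{\alpha}\big(g(t')-1\big)\le\|(1-\delta)X(t)-\hat u\|^2+O(\delta^2)+o(1). \tag{10}$$

Let $Y=\|X-\hat u\|^2-\delta\|X\|^2$. The first term on the right of (10) equals $(1-\delta)Y(t)+\delta$. By (9), the left side is at least $Y(t')+\delta-o(1)$. Hence

$$Y(t')\le(1-\delta)Y(t)+O(\delta^2)+o(1),$$

and so $\limsup Y\le C\delta$. As $\delta$ is arbitrary, $X\to\hat u$. Now (10) gives $\limsup g\le1+C\delta$, and (9) gives $\liminf g\ge1$. Thus $g\to1$. □

For decision lists this determines the slopes on all walls. Suppose that test $k$ sends $x$ to leaf $k$ if $d_k(x)>0$, for $k=1,\dots,h$, and that the remaining points form leaf $h+1$. Let the $d_k$ have unit gradients. Put

$$\gamma_k=\min_{u\text{ linear}}\int_{W_k}\big((d_{k+1})_+-u\big)^2d\omega\quad(k<h),\qquad\gamma_h=\frac{\pi^2}{3}\,\omega(W_h).$$

**Corollary 2** *Let the list be in general position, and let each wall end on the previous one. Let $a_k(t)$ be the slope of $m(t)$ at any fixed face on $W_k$, and put $a_{h+1}=1$. Then*

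$$a_k(t)\sim\frac{(2^h-1)\,\gamma_k}{2^k}\cdot\frac{a_{k+1}(t)^2}{L(m(t))},\qquad k=1,\dots,h.$$

**Proof** By the proofs of Lemma 2 and Theorem 1, $E_k$ consists of the faces on $W_{k+1},\dots,W_h$. So $z^{k-1}\in\mathcal C_{k-1}$ means that its components $k+1,\dots,h+1$ are equal, and that component $k$ exceeds them by $b_kd_k$ for some $b_k\ge0$.

On $W_k$, $k<h$, the defects of $z^k$ therefore form the function $u-b_{k+1}(d_{k+1})_+$, where the linear function $u$ can be chosen freely. After minimising over these functions we get $J=\sum_kJ_k$, with $J_k=\gamma_kb_{k+1}^2/(2b_k)$ and $b_{h+1}=1$. All $\gamma_k$ are positive, since $d_{k+1}$ changes sign on $W_k$ for $k<h$. At a minimiser all $b_k$ are thus positive. Differentiating with respect to $b_2,\dots,b_h$ gives $J_k=2J_{k-1}$, and so $J_k=2^{k-1}\kappa/(2^h-1)$.

By Theorem 4, every $z$ that Lemma 6(b) extracts from the trained weights is a minimiser. Hence $\gamma_ka_{k+1}^2/(2a_kL)\to2^{k-1}/(2^h-1)$. □

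**Example** The smallest counterexample of [BCP95] is the list with $d_1=x_1$ and $d_2=x_2$. Let $\mu$ be uniform on $(-1,1)^2$. Then $\gamma_1=1/96$ and $\gamma_2=\pi^2/12$, and the largest $b_1$ allowed by $\|z^0\|=1$ is $\sqrt{3/2}$. This gives $\kappa=\frac1{16}(\pi^4/\sqrt{24})^{1/3}$, and

$$L(m(t))\sim\frac1{16}\Big(\frac{6\pi^8}{7t}\Big)^{1/7}\approx0.226\,t^{-1/7}.$$

One might hope that only the loss converges slowly, while the decision boundaries settle quickly. The last theorem shows that this is not so.

**Theorem 5** *If $2\le s<\infty$, then from every initialisation and for large $t$,*

$$\operatorname{err}(m(t))\asymp L(m(t))^2\asymp t^{-2/(2^{s+1}-1)}.$$

**Proof** Put $\varepsilon=t^{-1/(2^{s+1}-1)}$. By Lemma 2(a) and Theorem 3, some $e\in E_{s-2}$ has $\|v_e\|\ge cA_{s-1}\ge c/\varepsilon$. It also has $a_e\le A_{s-2}\le C/\varepsilon^3$. So Lemma 3(b) gives $\operatorname{err}(m(t))\ge c\varepsilon^2$.

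For the upper bound we use a known property of scaled projections [Ste89]. For a fixed matrix $H$ there is a constant $C$ such that

$$\|\Lambda Hm\|\le C\,\|H^T\Lambda Hm\| \tag{11}$$

for all $m$ and all positive diagonal matrices $\Lambda$. Indeed, otherwise there are unit vectors of the form $\Lambda Hm$, all with the same sign pattern, that converge to a vector $y$ with $H^Ty=0$. Take $Hm$ from any one member of this sequence. Each non-zero coordinate of $y$ has the sign of the corresponding coordinate of $Hm$. Hence $\langle y,Hm\rangle>0$, a contradiction.

Let $Hm$ list the defects of $m$ in orthonormal coordinates, and let $\Lambda$ multiply the defect at $e$ by $1/a_e$. Lemma 5 says that $H^T\Lambda Hm=\nabla L(m)+O(\varepsilon^2)$ at $m=m(t)$. By (4), applied from about $t/2$ to $t$, we have $\|\nabla L(m(t))\|^2\le C\varepsilon/t\le C\varepsilon^4$. Now (11) gives $\theta\le C\varepsilon^2$, and Lemma 4 gives $\operatorname{err}(m(t))\le C\varepsilon^2$. □

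**Discussion:** Training recovers the hierarchy of the tree, since the largest slopes of successive levels grow as different powers of $t$. It does not select a geometric progression. Each level has the order of the square of the next, divided by the loss. Reaching cross-entropy $\varepsilon$ from a fixed starting point takes time of order $\varepsilon^{-(2^{s+1}-1)}$, whereas (7) writes down such weights directly. This quantifies what is gained by initialising from the tree.

## 7 Conclusions and further research

We have determined the order of convergence of trained linear membership functions for every noise-free problem on a bounded convex domain. It depends only on the essential depth and on the growth of the loss. For the cross-entropy we have also found the leading constant and, for $s\ge2$, the order of the misclassification probability.

Three questions remain open. We have not treated bounded non-convex losses, such as the squared error of sigmoid outputs, for which inequality (3) is not available. We have not trained a second layer together with the first. Finally, a finite sample labelled by a tree is almost surely linearly separable [BCP95], so training on a sample must eventually leave the regime described here. It would be interesting to know how the time at which this happens depends on the sample size and on $s$.
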